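\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,booktabs}
\usepackage{hyperref}
\usepackage{a4wide}

\title{On Reachable Assignments with Ties in Paths, Cycles, and Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{rrule}{Reduction Rule}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\newcommand{\problemdef}[3]{\begin{center}\begin{minipage}{0.95\textwidth}
\noindent\textsc{#1}\par\vspace{2pt}
\begin{tabularx}{\textwidth}{@{}lX@{}}
\textbf{Input:} & #2\\ \textbf{Question:} & #3
\end{tabularx}\end{minipage}\end{center}}
\newcommand{\ro}{\textsc{Reachable Object}}
\newcommand{\ra}{\textsc{Reachable Assignment}}
\newcommand{\rat}{\textsc{Reachable Assignment with Ties}}

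\begin{document}
\maketitle

\begin{abstract}
Agents in a social network can reallocate indivisible objects by swapping them with their neighbors, as long as no swap makes a participant worse off.
The problem \ra{} asks whether such swaps can lead from an initial assignment to a given target assignment.
It is known to be polynomial-time solvable on trees and cycles if preferences are strict, and on trees if every agent is indifferent between all objects it accepts.
We show that with general ties the problem is NP-complete on paths and NP-hard on cycles, even if the objects accepted by each agent form at most three indifference classes.
On trees, two classes suffice for NP-completeness.
More generally, with any number of classes, the problem is NP-hard on every subgraph-closed graph class whose connected members are not stars up to a bounded number of vertices.
We also give an $\mathcal O(n^2)$-time algorithm for $n$-vertex stars and determine, for every graph~$H$, whether the problem is polynomial-time solvable or NP-hard on $H$-minor-free graphs.
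\end{abstract}

\section{Introduction}
In a housing market, every agent owns one indivisible object and may improve on it by trading~\cite{SS74}.
Without a central authority, trades tend to involve just two agents who know each other.
Gourv\`es et al.~\cite{GLW17} therefore placed the agents on a graph and allowed only \emph{rational swaps}, in which two neighbors exchange their objects and neither loses.
They posed two reachability problems.
In \ra{}, the final object of every agent is prescribed.
In \ro{}, only that of a single agent is.

For strict preferences, \ra{} is NP-complete in general and polynomial-time solvable on trees~\cite{GLW17}.
M\"uller and Bentert~\cite{MB20} solved it in $\mathcal O(n^3)$ time on cycles, proved NP-hardness on cliques, and proposed to study preference lists with ties.
For strict preferences, \ro{} is NP-complete on trees~\cite{GLW17} and polynomial-time solvable on paths~\cite{BCFW19,HX20}.
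Huang and Xiao~\cite{HX20} showed that with ties it is NP-hard on paths and polynomial-time solvable on stars.
This hardness does not carry over to \ra{} on paths, as the known reduction between the two problems adds a clique to the graph~\cite{GLW17,MB20}.
Closest to our work, Ito et al.~\cite{Ito22} studied \ra{} under dichotomous preferences, where an agent is indifferent between all objects it accepts.
They gave a polynomial-time algorithm for trees, proved PSPACE-completeness for cliques, and asked about other graphs and other types of preferences.

Thus \ra{} is tractable on trees if there are no ties, and also if all accepted objects are tied.
Our main result is that it is NP-complete for general ties, already on paths and with at most three indifference classes of accepted objects per agent (Theorem~\ref{thm:path}).
NP-hardness on cycles follows, so the algorithm of M\"uller and Bentert cannot be extended to ties unless $\mathrm P=\mathrm{NP}$.
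We then ask which graphs remain tractable.
Stars do (Theorem~\ref{thm:star}), but the problem is NP-complete on trees of diameter three, and on trees of diameter four with at most two classes per agent (Theorem~\ref{thm:trees}).
This yields NP-hardness on every subgraph-closed class whose connected members are not stars up to a bounded number of vertices (Theorem~\ref{thm:closed}), and a complete dichotomy for classes defined by one excluded minor (Theorem~\ref{thm:minor}).
Figure~\ref{fig:example} shows what ties change: although a path offers every object only one route, objects may have to step aside and come back.

\begin{figure}[t]
\centering
\begin{tabular}{l}
1: $x_3\succ x_2\succ\boxed{x_1}$\\
2: $x_1\sim\boxed{x_2}\sim x_3$\\
3: $x_1\succ\boxed{x_3}$
\end{tabular}
\caption{An instance on the path $1$--$2$--$3$, with initial objects in boxes.
The target $(x_3,x_2,x_1)$ is reached via $(x_2,x_1,x_3)$ and $(x_2,x_3,x_1)$.
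Object~$x_2$ has to leave its destination, and the target would be unreachable if agent~1 did not accept~$x_2$.}
\label{fig:example}
\end{figure}

The hardness proof for paths has three steps.
First, we arrange the literal occurrences of a planar formula on a time line such that neither clauses nor variables interleave.
Second, we turn each occurrence into an exchange of two objects between a clause agent on the left and a variable agent on the right.
Such an exchange can only start if one of the two agents lets go of its object and holds a substitute for a while.
Since preferences must be followed upwards, a clause agent cannot do this in all of its exchanges, and the exception marks a true literal.
Third, we control variables that occur three times by means of one extra object.
The variable agent can use it as a substitute in its first and last exchange, or lend it to the clause agent in the middle exchange, but not both.

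\section{Preliminaries and Preprocessing}
We write $[T]$ for $\{1,\dots,T\}$.
Let $N$ be a set of $n$ agents, let $X$ be a set of $n$ objects, and let $G=(N,E)$ be a graph.
Each agent~$v$ has a weak order $\succeq_v$ on~$X$.
An \emph{assignment} is a bijection from $N$ to~$X$.
Following Huang and Xiao~\cite{HX20}, we call a swap between two neighbors \emph{rational} if each receives an object at least as good as the one it gives away.

\problemdef{Reachable Assignment with Ties}{Agents $N$, objects $X$, weak orders $(\succeq_v)_{v\in N}$, a graph $G=(N,E)$, and assignments $\sigma_0$ and $\sigma$.}{Does some sequence of rational swaps lead from $\sigma_0$ to $\sigma$?}

Such a sequence is a \emph{solution}, and the assignments along it are its \emph{moments}.
Object~$x$ \emph{starts} at $\sigma_0^{-1}(x)$ and \emph{ends} at $\sigma^{-1}(x)$.
As no agent ever gets worse off, the following variant of a rule from~\cite{MB20} is safe.

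\begin{rrule}
If $\sigma_0(v)\succ_v\sigma(v)$ for some agent~$v$, then answer no.
Otherwise, delete from the list of each agent~$v$ all objects that are strictly worse than $\sigma_0(v)$ or strictly better than $\sigma(v)$.
\end{rrule}

We say that $v$ \emph{accepts} the remaining objects.
They form indifference classes $K_1\prec\dots\prec K_k$, the \emph{classes} of~$v$, with $\sigma_0(v)\in K_1$ and $\sigma(v)\in K_k$.
The agent is at \emph{level}~$j$ when it holds an object of~$K_j$.
Levels never decrease.
In our constructions we only list the classes, and all other objects are ranked below them.

On a path, an object can only get from one side of an agent to the other by being held by that agent.
This gives the following.

\begin{observation}\label{obs:sides}
Let $G$ be a path and consider a moment of a solution at which agent~$v$ is at level~$j$.
Every object in a class of~$v$ below~$j$ is on the side of~$v$ on which it ends.
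Every object in a class of~$v$ above~$j$ is on the side of~$v$ on which it starts.
\end{observation}

With ties, swaps can be undone, so membership in NP needs an argument.

\begin{proposition}\label{prop:np}
\rat{} on trees is in NP.
\end{proposition}
\begin{proof}
At most $n^2$ swaps of a solution raise a level.
The certificate lists the assignments immediately before and after each of them.
Before, between, and after these swaps, every agent stays within one class.
Ito et al.~\cite[Theorem~2]{Ito22} decide in polynomial time whether one assignment on a tree can be turned into another by swaps that keep every agent within a given set of objects.
We apply their algorithm to each of these stretches.
\end{proof}

\section{NP-hardness on Paths and Cycles}
In this section we prove our main result.
Subsection~\ref{sub:sat} introduces the variant of satisfiability from which we reduce, and Subsection~\ref{sub:con} describes the path.
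Subsections~\ref{sub:forward} and~\ref{sub:back} show the two directions of correctness.

\subsection{Noncrossing Formulas}\label{sub:sat}
A partition of $[T]$ is \emph{noncrossing} if there are no $s<t<s'<t'$ with $s,s'$ in one part and $t,t'$ in another.

\begin{definition}
A CNF formula whose literal occurrences are numbered $1,\dots,T$ is \emph{noncrossing} if
\begin{enumerate}
\item every clause consists of two or three occurrences,
\item every variable has two or three occurrences, and their signs alternate in the order of their numbers, and
\item the partitions of $[T]$ by clauses and by variables are both noncrossing.
\end{enumerate}
An occurrence is \emph{special} if it is the second of three occurrences of its variable.
\end{definition}

\begin{lemma}\label{lem:sat}
Deciding whether a noncrossing formula is satisfiable is NP-hard.
\end{lemma}
\begin{proof}
Satisfiability is NP-hard for formulas with a planar variable--clause incidence graph in which every clause has two or three literals and every variable has three occurrences, not all of the same sign~\cite{DJPSY94,Lic82}.
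Compute a plane straight-line drawing of this graph~\cite{FPP90}, rotated such that no two vertices share a coordinate.
Choose a polygonal line~$\Lambda$ that runs monotonically upwards through all vertices, is vertical near each of them, and otherwise meets the edges in polynomially many proper crossings.

We redraw a small disk around each vertex.
Move the vertex slightly to the left of~$\Lambda$ if it is a clause and to the right if it is a variable, and let its edges begin with short segments that cross~$\Lambda$.
Within the surrounding annulus, join these segments to the points where the edges leave the disk.
Every matching of segments to points that respects the cyclic order can be drawn by disjoint spirals with a constant number of further crossings of~$\Lambda$.
So for each variable we can give the middle segment to the edge whose sign differs from the other two.

The occurrences of the new formula are the crossings with~$\Lambda$, numbered from bottom to top.
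Consider an edge that represents a literal~$\lambda$ in a clause~$C$.
Followed from~$C$, it has crossings $s_1,\dots,s_{2m+1}$ for some $m\ge0$.
For each $i\in[m]$, the arc from $s_{2i-1}$ to $s_{2i}$ lies to the right of~$\Lambda$.
It becomes a new variable~$y_i$ that occurs positively at $s_{2i-1}$ and negatively at~$s_{2i}$.
The arc from $s_{2i}$ to $s_{2i+1}$ lies to the left and becomes a new clause consisting of these two occurrences.
The occurrence $s_1$ belongs to~$C$, and the literal at $s_{2m+1}$ is~$\lambda$.
If $m\ge1$, then we have replaced $\lambda$ in~$C$ by~$y_1$ and added the implications $y_1\to\dots\to y_m\to\lambda$.
This preserves satisfiability.
The clauses correspond to disjoint connected sets on one side of~$\Lambda$, and the variables to disjoint connected sets on the other side.
Hence both partitions are noncrossing.
\end{proof}

\subsection{Rooms and Doors}\label{sub:con}
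Our path alternates between rooms and doors.
A \emph{room} is a subpath of agents that are indifferent between all objects, so its content can be permuted freely.
A \emph{door} is a single agent between two rooms.
It can therefore swap with any object in either room, if its own preferences allow this.

\begin{construction}\label{con:path}
Let $\varphi$ be a noncrossing formula with occurrences $1,\dots,T$.

\emph{Agents.}
There is a door for each clause and a door for each variable.
We call these doors \emph{walls} and write $a(t)$ and $b(t)$ for the clause wall and the variable wall of occurrence~$t$.
There are $T+1$ further doors $c_0,\dots,c_T$, the \emph{clocks}.
From left to right, the doors are arranged as
\[
\underbrace{\text{clause walls}}_{\text{by increasing first occurrence}}\qquad c_0,\ c_1,\ \dots,\ c_T\qquad\underbrace{\text{variable walls}}_{\text{by decreasing first occurrence}},
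\]
with a room between consecutive doors and a room at each end.
The room immediately to the right of~$c_T$ is the \emph{center}.
An agent is \emph{in front of} a door~$d$ if it is on the same side of~$d$ as the center, and \emph{behind}~$d$ if it is on the other side.
The rooms next to~$d$ are its \emph{front room} $F(d)$ and its \emph{back room} $B(d)$.

\emph{Objects.}
An object \emph{lives} in a room if it starts and ends there.
For each occurrence~$t$, with $a=a(t)$ and $b=b(t)$, we create the following objects.
\begin{itemize}
\item Object $p_t$ starts at~$a$ if $t$ is the first occurrence of~$a$, and in $F(a)$ otherwise.
It ends in $F(b)$ if $t$ is the first occurrence of~$b$, in $B(b)$ if $t$ is special, and at~$b$ if $t$ is the last occurrence of~$b$.
\item Object $q_t$ starts at~$b$ if $t$ is the first occurrence of~$b$, in $B(b)$ if $t$ is special, and in $F(b)$ if $t$ is the last occurrence of~$b$.
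It ends at~$a$ if $t$ is the last occurrence of~$a$, and in $F(a)$ otherwise.
\item If $t$ is special, then an object $z_t$ lives in $F(b)$.
\item The \emph{carrier} $f_t$ lives in $B(c_0)$, and the \emph{carrier} $g_t$ lives in the center.
\end{itemize}
Let $O_t=\{p_t,q_t,z_t\}$ if $t$ is special and $O_t=\{p_t,q_t\}$ otherwise.
For each door~$d$, two \emph{fillers} $e_d^-$ and $e_d^+$ live in $B(d)$.
For each clock~$c$, an object $o_c^-$ starts at~$c$ and ends in $B(c)$, and an object $o_c^+$ starts in $B(c)$ and ends at~$c$.
In every room, the same positive number of objects start and end.
This is its number of agents, and the order of the objects within the room is arbitrary.

\emph{Preferences of clocks.}
The clock $c=c_t$ has two classes.
Class~1 consists of $o_c^-$, $e_c^-$, and $O_s\cup\{f_s,g_s\}$ for all $s\le t$.
Class~2 consists of $o_c^+$, $e_c^+$, and $O_s\cup\{f_s,g_s\}$ for all $s>t$.

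\emph{Preferences of walls.}
A wall~$d$ with occurrences $t_1<\dots<t_k$ has $k$ classes, and class~$j$ contains $O_{t_j}$.
We add $e_d^-$ to class~1 and $e_d^+$ to class~$k$.
An occurrence~$s$ \emph{passes}~$d$ if $a(s)$ or $b(s)$ is behind~$d$.
That wall has an occurrence before~$t_1$, and since $\varphi$ is noncrossing, it follows that $s<t_1$ or $s>t_k$.
We add $O_s$ and one carrier to class~1 in the former case and to class~$k$ in the latter.
The carrier is $g_s$ if $d$ is a clause wall and $f_s$ if $d$ is a variable wall.
\end{construction}

The path has $\mathcal O(T)$ agents, each with at most three classes.
Note that a wall only accepts carriers that live on the other side of the clocks, and never those of its own occurrences.
This will keep it from using a carrier as a substitute.

\subsection{From a Truth Assignment to Swaps}\label{sub:forward}
We first show how objects travel through doors.

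\begin{lemma}\label{lem:trip}
Let $R$ be a room and let $x,y\in O_t\cup\{f_t,g_t\}$, where $x$ is in the center.
Suppose that every door~$d$ between the center and~$R$ has one class that contains $x$, $y$, its current object, and a filler lying in $B(d)$.
Then $x$ can be moved to~$R$.
Once $y$ is in~$R$, it can be moved to the center such that the objects of these doors and all fillers are back in place.
\end{lemma}
\begin{proof}
On the way out, each door in turn swaps its object for~$x$ from its front room and then swaps $x$ for the filler from its back room.
On the way back, each door swaps the filler for~$y$ from its back room and then swaps $y$ for its old object, which is still in its front room.
\end{proof}

We call this a \emph{trip} and denote it by $(x,R,y)$.
If $R$ is the front room of a wall, then this wall may swap between the two halves of the trip.

\begin{proposition}\label{prop:forward}
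If $\varphi$ is satisfiable, then the instance from Construction~\ref{con:path} has a solution.
\end{proposition}
\begin{proof}
Fix a satisfying truth assignment and \emph{select} one true occurrence in each clause.
We proceed in rounds $1,\dots,T$, where round~$t$ moves $p_t$ and~$q_t$ across the clocks.
Clock $c_0$ takes its final object before round~1, and clock $c_t$ does so after round~$t$.

A wall with occurrences $t_1<\dots<t_k$ acts as follows.
It takes objects from its front room unless stated otherwise, and it skips a step if it already holds the object.
\begin{enumerate}
\item A clause wall with selected occurrence~$t_j$ takes $p_{t_j}$ at the beginning of round~$t_1$.
In round~$t_j$, it takes each object of $O_{t_j}$ that a trip brings to its front room.
It takes $q_{t_k}$ at the end of round~$t_k$.
\item A variable wall with $k=2$ acts in the same way, where $t_j$ is its false occurrence and the roles of $p$ and $q$ are exchanged.
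\item A variable wall with $k=3$ and $t_2$ false takes $z_{t_2}$ at the beginning of round~$t_1$.
When $p_{t_2}$ arrives, it takes $p_{t_2}$, then $q_{t_2}$ from its back room, and then $z_{t_2}$ again.
It takes $p_{t_3}$ at the end of round~$t_3$.
\item A variable wall with $k=3$ and $t_2$ true takes $p_{t_1}$ when this object arrives.
When $p_{t_2}$ arrives, it takes $p_{t_2}$, then $q_{t_2}$ from its back room, and then $q_{t_3}$.
It takes $p_{t_3}$ when this object arrives.
\end{enumerate}
No level decreases, so all these swaps are rational.

Consider round~$t$ after the swaps at its beginning, and let $L=F(a(t))$, $R=F(b(t))$, and $M=B(c_0)$.
If $t$ is not selected, then $p_t$ is in~$L$ and we make the trips
\[
(g_t,L,p_t),\ (p_t,R,q_t),\ (q_t,L,g_t).
\]
The second trip can be completed because, in each of cases~2 to~4, object $q_t$ is in~$R$ once $b(t)$ has reacted to the arrival of~$p_t$.
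If $t$ is selected and not special, then $t$ is true, so $q_t$ is already in~$R$.
We make the trips
\[
(g_t,M,f_t),\ (f_t,R,q_t),\ (q_t,L,p_t),\ (p_t,R,f_t),\ (f_t,M,g_t).
\]
If $t$ is selected and special, then $b(t)$ follows case~4, so $z_t$ is in~$R$.
We make the trips
\[
(g_t,M,f_t),\ (f_t,R,z_t),\ (z_t,L,p_t),\ (p_t,R,q_t),\ (q_t,L,z_t),\ (z_t,R,f_t),\ (f_t,M,g_t).
\]

We check the assumption of Lemma~\ref{lem:trip}.
During round~$t$, the current class of each clock contains $O_t\cup\{f_t,g_t\}$.
Every wall on one of the trips is passed by~$t$, so it has either not started or already finished.
Its current class therefore contains $O_t$ and one carrier of~$t$.
This is the carrier we need, since trips to~$L$ do not use~$f_t$, trips to~$R$ do not use~$g_t$, and trips to~$M$ cross no wall.
Each of these classes also contains a filler.

After round~$T$, every object is at the door or in the room where it ends, and it only remains to sort the rooms.
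\end{proof}

\subsection{From Swaps to a Truth Assignment}\label{sub:back}
Now fix an arbitrary solution.
Clock $c_t$ changes its level in exactly one swap, which we call \emph{tick}~$t$.
For $t\in[T]$, object~$p_t$ is held by $c_{t-1}$, at level~2, before it is first held by~$c_t$, at level~1.
Hence tick $t-1$ precedes tick~$t$.
The moments between these two ticks form \emph{phase}~$t$.
The \emph{region} of a wall consists of the wall and all agents behind it.

\begin{lemma}\label{lem:phase}
Let $s\in[T]$.
\begin{enumerate}
\item Up to and including the first moment of phase~$s$, no region of a clause wall contains $q_s$, $z_s$, or~$g_s$, and no region of a variable wall contains $p_s$ or~$f_s$.
\item From the last moment of phase~$s$ on, no region of a clause wall contains $p_s$, $z_s$, or~$g_s$, and no region of a variable wall contains $q_s$ or~$f_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
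By Observation~\ref{obs:sides}, before tick $s-1$ these objects are on the side of $c_{s-1}$ on which they start.
After tick~$s$, they are on the side of~$c_s$ on which they end.
A tick involves no agent of any region, so the claims extend to the first and the last moment of phase~$s$, respectively.
\end{proof}

The following notion identifies the exchanges in which a wall has no substitute from another class.

\begin{definition}
A wall with occurrences $t_1<\dots<t_k$ \emph{claims}~$t_j$ if it is at level~$j$ throughout phase~$t_j$.
\end{definition}

\begin{lemma}\label{lem:claim}
Every wall claims one of its occurrences.
\end{lemma}
\begin{proof}
Let $j$ be the smallest index such that the level of the wall at the end of phase~$t_j$ is at most~$j$.
It exists because $k$ has this property.
If $j>1$, then the level is at least~$j$ already at the end of phase $t_{j-1}$.
Hence the wall claims~$t_j$.
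\end{proof}

We next show by counting that a wall at level~$j$ cannot release all objects of $O_{t_j}$ during phase~$t_j$.

\begin{lemma}\label{lem:count}
Let $d$ be a wall with occurrences $t_1<\dots<t_k$, and consider a moment of phase~$t_j$ at which $d$ is at level~$j$.
Then the region of~$d$ contains at least one object of $O_{t_j}$.
It contains at least two if $d$ is a variable wall and $t_j$ is special.
\end{lemma}
\begin{proof}
Let $t=t_j$ and let $Y$ be the set of objects that start behind~$d$.
The region has $|Y|+1$ agents.
Let $Z$ be the set of objects that are currently in the region and do not belong to~$O_t$.
We map $Z$ injectively into $Y\setminus O_t$.
This proves both claims, as $q_t\in Y$ in the situation of the second one.

Each object of $Z\cap Y$ is mapped to itself.
An object $x\in Z\setminus Y$ has been held by~$d$, so $d$ accepts it.
The fillers of~$d$ are in~$Y$, which leaves two cases.

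In the first case, $x\in O_{t_i}$ for some $i\ne j$.
Then $x$ is behind~$d$ but does not start there.
By Observation~\ref{obs:sides}, we have $i<j$ and $x$ ends behind~$d$.
Thus $d$ is a variable wall, $t_i$ is special, and $x=p_{t_i}$.
The object $q_{t_i}$ is in~$Y$, and by Observation~\ref{obs:sides} it is now in front of~$d$.
We map $x$ to $q_{t_i}$.

In the second case, $x\in O_s\cup\{f_s,g_s\}$ for an occurrence~$s$ that passes~$d$.
In particular, $s\ne t$.
If $d$ is a clause wall, then $p_s\in Y$ and $x\in\{q_s,z_s,g_s\}$.
By Lemma~\ref{lem:phase}, we have $s<t$ and $x=q_s$, and $p_s$ is outside the region.
We map $x$ to~$p_s$.
If $d$ is a variable wall, then $O_s\setminus\{p_s\}\subseteq Y$ and $x\in\{p_s,f_s\}$.
By Lemma~\ref{lem:phase}, we have $s<t$ and $x=p_s$, and $q_s$ is outside the region.
We map $x$ to~$q_s$.

The objects of $Z\setminus Y$ have distinct images outside the region, so the map is injective.
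\end{proof}

We can now relate the claims of the two walls of an occurrence.

\begin{lemma}\label{lem:conflict}
If $a(t)$ claims~$t$, then $b(t)$ does not claim~$t$.
If in addition $t$ is special, then $b(t)$ claims its first and its third occurrence.
\end{lemma}
\begin{proof}
Let $a=a(t)$ and $b=b(t)$, and let $t$ be the $j$-th occurrence of~$b$.
By Lemma~\ref{lem:count}, the region of~$a$ contains an object of~$O_t$ throughout phase~$t$.
By Lemma~\ref{lem:phase}, the only such object is $p_t$ at the first moment of the phase and $q_t$ at the last.
Let $v$ be the neighbor of~$a$ in $F(a)$.
As $p_t$ leaves the region and $q_t$ enters it, phase~$t$ has a moment~$\mu$ at which $v$ holds~$p_t$ and a moment~$\nu$ at which $v$ holds~$q_t$.

Whenever $b$ is at level~$j$ during phase~$t$, Lemma~\ref{lem:count} places $|O_t|-1$ objects of~$O_t$ in the region of~$b$.
The remaining one is in the region of~$a$, and $v$ belongs to neither region.
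Hence $b$ is not at level~$j$ at $\mu$ or at~$\nu$, which proves the first claim.

Now let $t$ be special, so $j=2$.
At~$\mu$, object~$p_t$ is in front of~$b$ although it ends behind~$b$.
By Observation~\ref{obs:sides}, wall~$b$ is not at level~3 at~$\mu$.
So it is at level~1 at~$\mu$ and in all earlier phases, and it claims its first occurrence.
At~$\nu$, object~$q_t$ is in front of~$b$ although it starts behind~$b$, so $b$ is not at level~1.
Hence it is at level~3 at~$\nu$ and in all later phases, and it claims its third occurrence.
\end{proof}

\begin{proposition}\label{prop:back}
If the instance from Construction~\ref{con:path} has a solution, then $\varphi$ is satisfiable.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:claim}, it suffices to show that the clause walls do not claim two occurrences of one variable with opposite signs.
If the variable has two occurrences, then its wall claims one of them.
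If it has three and the second is claimed by a clause wall, then the variable wall claims the other two by Lemma~\ref{lem:conflict}.
By the same lemma, an occurrence claimed by its variable wall is not claimed by its clause wall.
\end{proof}

This brings us to our main theorem.

\begin{theorem}\label{thm:path}
\rat{} is NP-complete on paths and NP-hard on cycles, even if every agent has at most three classes.
\end{theorem}
\begin{proof}
For paths, combine Lemma~\ref{lem:sat} with Propositions~\ref{prop:np}, \ref{prop:forward}, and~\ref{prop:back}.
For cycles, connect both ends of the path to a new agent that starts and ends with a new object and accepts nothing else.
\end{proof}

\section{Stars and Other Graph Classes}
After Theorem~\ref{thm:path}, a subgraph-closed class can only be tractable if it excludes a path, assuming $\mathrm P\ne\mathrm{NP}$.
In Subsection~\ref{sub:star} we solve the problem on stars, and in Subsection~\ref{sub:trees} we prove hardness for two further families of trees.
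Subsection~\ref{sub:classes} combines these results.

\subsection{A Polynomial-Time Algorithm for Stars}\label{sub:star}
As in token swapping on stars (see, e.\,g., \cite{Bin19}), the center opens a cycle of the permutation by leaving its object at one of the leaves involved.
The preferences determine which object can open which cycle.

Let $c$ be the center, and let $\ell(x)$ be the number of the class of~$c$ that contains~$x$.
For a leaf~$v$, let $s_v=\sigma_0(v)$ and $t_v=\sigma(v)$.
We define a directed graph~$\Gamma$ on the objects accepted by~$c$.
For each leaf~$v$ such that $c$ accepts $s_v$ and~$t_v$, it has
\begin{itemize}
\item the arc $(t_v,s_v)$ if $\ell(t_v)\le\ell(s_v)$, and
\item an arc $(y,s_v)$ for each $y$ accepted by $v$ and $c$ with $\ell(y)=\ell(t_v)=\ell(s_v)$.
\end{itemize}

\begin{lemma}\label{lem:star}
There is a solution if and only if, for each leaf~$v$ with $s_v\ne t_v$, the graph~$\Gamma$ contains the arc $(t_v,s_v)$ and a path from $\sigma_0(c)$ to~$s_v$.
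\end{lemma}
\begin{proof}
Consider a solution and a leaf~$v$ that successively holds $s_v=y_0,y_1,\dots,y_m=t_v$ with $m\ge1$.
In the $i$-th swap with~$v$, the center gives $y_i$ and gets $y_{i-1}$, so $\ell(y_i)\le\ell(y_{i-1})$.
Thus $(t_v,s_v)$ is an arc.
For $1\le i<m$, the center holds $y_{i+1}$ after it got $y_{i-1}$, so also $\ell(y_{i-1})\le\ell(y_{i+1})$.
Hence all $\ell(y_i)$ are equal if $m\ge2$, and $(y_1,s_v)$ is an arc for every $m\ge1$.
The center first obtains $s_v$ in exchange for~$y_1$.
By induction over time, every object it ever holds is reachable from $\sigma_0(c)$ in~$\Gamma$.

Conversely, assume that the condition holds.
The pairs $(t_v,s_v)$, taken over all leaves, split~$X$ into a path from $\sigma_0(c)$ to $\sigma(c)$ and cycles, some of which may be loops.
The function~$\ell$ is nondecreasing along the path and constant on each cycle that is not a loop.
The center follows the path by giving $t_v$ to~$v$ in exchange for~$s_v$.
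Whenever it holds an object~$y$ with an arc $(y,s_v)$ into a cycle that has not been opened yet, it makes a detour.
It gives $y$ to~$v$, follows that cycle from $s_v$ to~$t_v$ while making detours recursively, and gives $t_v$ to~$v$ to get $y$ back.
These swaps are rational, because $s_v\preceq_v y\preceq_v t_v$ and the center stays at level $\ell(y)$.
Every cycle reachable from $\sigma_0(c)$ is completed in this way.
All other cycles are loops, so we arrive at~$\sigma$.
\end{proof}

Since $\Gamma$ can be built and searched in quadratic time, we obtain the following.

\begin{theorem}\label{thm:star}
\rat{} on stars is decidable in $\mathcal O(n^2)$ time.
\end{theorem}

\subsection{NP-hardness on Short Spiders and Double Brooms}\label{sub:trees}
A \emph{short spider} is a tree with a vertex whose deletion leaves only components with at most two vertices.
A \emph{double broom of length}~$d$ is a path with $d$ edges together with leaves attached to its two ends.
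For $d=1$, it is a \emph{double star}.

We reduce from the following problem, which is close to covering problems studied by Arkin et al.~\cite{Ark18}.

\problemdef{Interval Partition}{Nonempty sets $S_1,\dots,S_m\subseteq[T]$.}{Can $[T]$ be partitioned into possibly empty intervals $I_1,\dots,I_m$, in any order, with $I_j\subseteq S_j$ for all~$j$?}

\begin{lemma}\label{lem:interval}
\textsc{Interval Partition} is NP-hard.
\end{lemma}
\begin{proof}
Take a 3-SAT formula with three distinct variables in each clause.
List its occurrences such that those of each literal form a block, and insert a separator position between consecutive blocks.
Create one set for each variable and two sets for each clause, each consisting of the respective occurrences.
Also create a singleton for each separator.
The interval of a variable lies within one block, and the two intervals of a clause cover at most two of its occurrences.
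So in a partition, the blocks used by the variables satisfy all clauses.
Conversely, given a satisfying truth assignment, each variable takes the block of its true literal, and the sets of each clause take its false occurrences.
\end{proof}

Our trees have a \emph{hub} that is indifferent between all objects.
A \emph{relay} for a sequence of \emph{conversions} $x_1\Rightarrow y_1,\dots,x_r\Rightarrow y_r$ of distinct objects consists of a neighbor~$w$ of the hub and $r-1$ leaves attached to~$w$.
Agent~$w$ has classes $\{x_1,y_1\}\prec\dots\prec\{x_r,y_r\}$, starts with~$y_1$, and ends with~$x_r$.
Its $i$-th leaf has classes $\{y_{i+1}\}\prec\{x_i\}$.

In every solution, the $i$-th leaf swaps exactly once and thereby raises $w$ from level~$i$ to level $i+1$.
These swaps account for all level changes of~$w$, which shows the following.

\begin{observation}\label{obs:relay}
In a solution, every swap between $w$ and the hub exchanges $x_i$ and $y_i$ for some~$i$, and the swaps for~$i$ precede those for $i+1$.
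\end{observation}

\begin{construction}\label{con:tree}
Let $S_1,\dots,S_m\subseteq[T]$ be given.
The hub starts and ends with an object~$\omega$.

For each set~$S_j$, take \emph{keys} $\kappa_{j,i}$ for $i\in S_j$, ordered by increasing~$i$ and followed by one more object~$\varepsilon_j$.
For any two consecutive objects $x,y$ of this sequence, attach to the hub a leaf with classes $\{y\}\prec\{x\}$.
Also attach an \emph{entry leaf} with classes $\{\kappa_{j,\min S_j}\}\prec\{\omega,\varepsilon_j\}$ that ends with~$\varepsilon_j$.

For each $i\in[T]$, attach a \emph{task leaf} with classes $\{\alpha_i\}\prec\{\beta_i\}\cup\{\kappa_{j,i}\mid i\in S_j\}$ that ends with~$\beta_i$.
Finally, attach relays in one of two ways.
\begin{itemize}
\item For a double star, use a single relay for $\alpha_1\Rightarrow\beta_1,\dots,\alpha_T\Rightarrow\beta_T$.
\item For a short spider, introduce objects $\gamma_1,\dots,\gamma_T$.
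Use a relay for $\alpha_1\Rightarrow\gamma_1$, a relay for $\gamma_T\Rightarrow\beta_T$, and for each $i<T$ a relay for $\gamma_i\Rightarrow\beta_i,\ \alpha_{i+1}\Rightarrow\gamma_{i+1}$.
\end{itemize}
\end{construction}

\begin{proposition}\label{prop:tree}
Either instance from Construction~\ref{con:tree} has a solution if and only if $S_1,\dots,S_m$ is a yes-instance of \textsc{Interval Partition}.
\end{proposition}
\begin{proof}
Given a partition, we handle the sets in the order of their intervals, with the empty intervals last.
For~$S_j$, the hub gives $\omega$ to the entry leaf, trades each key for the next object of the sequence, and finally trades $\varepsilon_j$ for~$\omega$.
When it holds $\kappa_{j,i}$ with $i\in I_j$, it first gives this key to task leaf~$i$, converts $\alpha_i$ into~$\beta_i$ at the relays, and trades $\beta_i$ for the key.
After each conversion, the relay advances by a swap with its next leaf, if there is one.
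The tasks are done in increasing order, so this is a solution.

Conversely, consider a solution.
The leaves created for~$S_j$ are as many as the objects of its sequence, and the only other object that one of them accepts is~$\omega$.
So the hub can hold a key of~$S_j$ only while $\omega$ is at the entry leaf of~$S_j$.
Object~$\omega$ leaves this leaf only in exchange for~$\varepsilon_j$.
Before $\varepsilon_j$ first reaches the hub, each key of~$S_j$ has been given to the leaf where it ends, and there it stays.
Hence the hub holds keys of~$S_j$ only during the first stay~$\Pi_j$ of~$\omega$ at this entry leaf.
The time intervals $\Pi_1,\dots,\Pi_m$ are disjoint.

Let $\theta_i$ be the first swap of task leaf~$i$, in which the hub first obtains~$\alpha_i$.
By Observation~\ref{obs:relay}, the hub can first obtain $\beta_i$ only by performing all conversions from $\alpha_i$ to~$\beta_i$.
So in $\theta_i$ it gives away a key $\kappa_{j(i),i}$.
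From then on it holds only objects from $\{\alpha_i,\gamma_i,\beta_i\}$ until it gives $\beta_i$ to task leaf~$i$.
This has to happen because the hub ends with~$\omega$.
These periods are disjoint for distinct~$i$, and period~$i$ includes each conversion of task~$i$.
Some relay has a conversion of task~$i$ before one of task $i+1$, so $\theta_i$ precedes $\theta_{i+1}$.
As $\theta_i$ takes place during $\Pi_{j(i)}$, each set $I_j=\{i\mid j(i)=j\}$ is an interval, and it is contained in~$S_j$.
\end{proof}

\begin{theorem}\label{thm:trees}
\rat{} is NP-complete on short spiders, even if every agent has at most two classes.
Without a bound on the number of classes, it is NP-complete on double brooms of length~$d$ for every fixed $d\ge1$.
\end{theorem}
\begin{proof}
For short spiders and for $d=1$, combine Lemma~\ref{lem:interval} with Propositions~\ref{prop:np} and~\ref{prop:tree}.
For $d>1$, subdivide the edge between the hub and the relay by $d-1$ agents that are indifferent between all objects.
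Each starts and ends with a new object that only these agents and the hub accept.
Together with the hub, they always hold exactly one of the old objects and can move it freely, so they act as a single hub.
\end{proof}

The bound of two classes is optimal unless $\mathrm P=\mathrm{NP}$, since one class per agent is the dichotomous case solved by Ito et al.~\cite{Ito22}.

\subsection{Graph Classes}\label{sub:classes}
We call a connected graph a \emph{$k$-almost star} if all but at most $k$ of its vertices are leaves adjacent to one common vertex.
By $P_k$ we denote the path with $k$ vertices.
Sums and multiples of graphs stand for disjoint unions.

\begin{theorem}\label{thm:closed}
Let $\mathcal G$ be a graph class that is closed under taking subgraphs.
If there is no~$k$ such that all connected graphs in~$\mathcal G$ are $k$-almost stars, then \rat{} is NP-hard on~$\mathcal G$.
\end{theorem}
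\begin{proof}
By Theorems~\ref{thm:path} and~\ref{thm:trees}, we are done if $\mathcal G$ contains all paths, all short spiders, or all double brooms of some length.
Otherwise, there is an~$r$ such that no graph in~$\mathcal G$ contains $P_r$, a short spider with $r$ legs of two edges, or a double broom with $r$ leaves at each end.
Here we use that only finitely many lengths of double brooms remain once a path is excluded.

Let $G\in\mathcal G$ be connected and let $h$ be a vertex of maximum degree.
Two vertices of degree at least $3r$ would yield an excluded double broom, so all vertices other than~$h$ have degree less than~$3r$.
Hence each component of $G-h$ has at most $(3r)^r$ vertices.
Fewer than $r$ of these components contain an edge, as each such component provides a leg of two edges at~$h$.
Thus $G$ is a $(1+r(3r)^r)$-almost star, contrary to the assumption.
\end{proof}

For a single excluded minor, the classification is complete.

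\begin{theorem}\label{thm:minor}
Let $H$ be a fixed graph and let $H'$ be obtained from it by deleting all isolated vertices.
If $H'$ is a subgraph of $P_4$ or of $P_3+P_2$, then \rat{} is polynomial-time solvable on $H$-minor-free graphs.
Otherwise, it is NP-hard on them.
\end{theorem}
\begin{proof}
A connected graph with at least five vertices that is not a star contains a path $v_1v_2v_3v_4$.
A fifth vertex is adjacent to this path, by symmetry to $v_1$ or~$v_2$, so the graph also contains $P_3+P_2$.
In the first case of the theorem, every component of an $H$-minor-free graph is therefore a star or has fewer than $\max\{5,|V(H)|\}$ vertices.
We check that every object starts and ends in the same component and solve each component by Theorem~\ref{thm:star} or by exhaustive search.

In the second case, if $H$ is not a disjoint union of paths, then all paths are $H$-minor-free and Theorem~\ref{thm:path} applies.
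Otherwise, $H'$ contains $P_5$, $3P_2$, or $2P_3$, and a graph has one of these as a minor only if it has it as a subgraph.
Double stars contain neither $P_5$ nor $3P_2$, and short spiders do not contain $2P_3$.
So Theorem~\ref{thm:trees} applies.
\end{proof}

\section{Conclusion}
We have studied \ra{} for preferences with ties, as proposed by M\"uller and Bentert~\cite{MB20}.
With at most three classes per agent, the problem is NP-complete on paths and NP-hard on cycles.
On stars, it is solvable in quadratic time for arbitrary ties.
Unique routes for the objects thus no longer imply tractability, because one still has to decide where the objects wait.

Several cases remain open.
On paths, we do not know the complexity for two classes per agent, and on cycles we have not shown membership in NP.
Our reductions use large ties, so it is natural to bound the size of the classes rather than their number.
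Finally, a classification of all subgraph-closed classes would require settling the $k$-almost stars, starting with a star in which a single edge is subdivided.

\end{document}
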